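# The Oracle Complexity of Stationarity in Group-Sparse Problems with Two-Point Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a smooth function with a group-sparsity penalty and constraint, where each of the $m$ groups is either zero or a prescribed vector. We ask how many function and gradient evaluations are needed to find an exact $L$-stationary point. Suppose that, on the convex hull of the block set, the objective is convex and has group Lipschitz constant at most $1$. Then there is a sharp threshold at $L=2$: $O(m^7)$ evaluations suffice for every fixed $L>2$, whereas for every fixed $L\in[1,2)$ any randomized algorithm needs $2^{\Omega(\sqrt m)}$. When both assumptions are imposed on the entire space, we prove the lower bound for $L<3/2$. Without convexity it holds for every fixed $L\ge1$. The exponent is nearly optimal: for every fixed $L>1$, a deterministic method uses $2^{O(\sqrt{m\log m})}$ evaluations, with or without convexity.

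## 1 Introduction

In group-sparse optimization the variables are partitioned into groups, and the number of nonzero groups is penalized or bounded. Global solutions are usually out of reach, so methods aim at necessary optimality conditions. For ordinary sparsity, Beck and Eldar [2] compared coordinate-wise conditions with $L$-*stationarity*, the property of being a fixed point of the proximal gradient step with stepsize $1/L$.

Beck and Hallak [3] developed this theory for groups constrained to arbitrary closed convex sets. They proved that coordinate-wise optimality implies $L$-stationarity whenever $L$ is at least the *group Lipschitz constant* $L_f^G$. This constant involves only two groups at a time and can be much smaller than the Lipschitz constant $L_f$ of the gradient. Their partial and full group coordinate descent methods (PGCD and FGCD) reach such a point within $2^m$ iterations. Finite termination is also established for the local search method of [8]. This leaves two questions: how far can $2^m$ be reduced, and how much must $L$ exceed the group Lipschitz constant for stationary points to be easy to find?

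Several neighboring problems are well studied. Finding a local minimum of an arbitrary function on the $m$-cube takes $2^{\Omega(m)}$ queries [1, 12], and the problem is PLS-complete for quadratics [13]. These results do not account for the slack that $L$-stationarity grants to each group. Lower bounds for approximate stationarity in smooth optimization [7, 10] concern nonconvex objectives and depend on an accuracy parameter. The closest analogue that we know is the computation of approximate pure equilibria. In general congestion games this is PLS-complete for every approximation factor [14]. In cut games it takes polynomial time for factors above $3$ [4], and even for the factor $2.7371$ [6].

We address both questions for the binary model of [3, Example 1.4], extended to groups of arbitrary magnitudes. Let $X$ be the convex hull of the block set, and let $L_f^X\le L_f^G$ be the group Lipschitz constant measured on $X$. For fixed $L\ge1$, Theorems 4.4 and 5.3 give the following bounds.

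| Assumption on $f$ | $2^{\Omega(\sqrt m)}$ queries needed | $O(m^7)$ queries suffice |
|---|---|---|
| convex on $X$, $L_f^X\le1$ | $L<2$ | $L>2$ |
| convex, $L_f^G\le1$ | $L<3/2$ | $L>2$ |
| convex, $L_f\le1$ | $L<5/4$ | $L>2$ |
| $L_f^G\le1$ | every $L$ | no $L$ |

In every row, $2^{O(\sqrt{m\log m})}$ queries suffice when $L>1$. In the first row, stationary points are guaranteed to exist from $L=1$ on, but the transition to polynomial complexity occurs at $L=2$. The third row includes stepsizes strictly below $1/L_f$, for which the proximal gradient method has its usual sufficient decrease property.

We do not locate the exact threshold in the second and third rows, nor do we settle $L=2$ in the first. The hard objectives are not quadratic. The magnitudes of their groups span a ratio of $2^{\Theta(\sqrt m)}$, which is unavoidable for $L>1$ (Remark 5.4).

Our method follows the scheme of weight classes and two thresholds of Caragiannis, Fanelli, Gravin and Skopalik [5], to which Caragiannis and Jiang [6] added simultaneous moves. The lower bound uses the hiding of random directions from [15, 7] and a doubling recursion in the spirit of Klee and Minty [11]. The main new ingredient is the construction in Section 3, which lets small groups force changes in much larger ones without destroying convexity.

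**Paper layout.** Section 1.1 states the problem and the oracle model. Section 2 collects elementary facts. Section 3 constructs the building blocks of the hard instances, and Section 4 assembles them. Section 5 presents the method that gives both upper bounds.

**Notation.** We write $\partial_i$ for a partial derivative, and $\partial_h,\partial_h^2$ for the first and second derivatives in a direction $h$. A *pair direction* has at most two nonzero coordinates. The Euclidean norm is $\|\cdot\|$, and $\|h\|_\omega^2=\sum_i\omega_ih_i^2$ for positive weights $\omega$. In the constructions, smooth means $C^\infty$. Symbols introduced inside a proof are local to it.

### 1.1 Problem Formulation

Let $G_1,\dots,G_m$ partition $\{1,\dots,n\}$, with $m\ge2$. As in [3], $\|g(x)\|_0$ is the number of groups with $x_{G_i}\neq0$, and $C_s=\{x:\|g(x)\|_0\le s\}$. The problem is
$$
\min\ F(x)\equiv f(x)+\lambda\|g(x)\|_0\quad\text{s.t.}\quad x\in C_s\cap B,\qquad B=\prod_{i=1}^m\{0,d_i\}. \tag{P}
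$$
This is the model of [3] with the convex sets $D_i=\{d_i\}$. A support determines a single point, so the support optimization oracle of [3] is trivial here.

The constant $L_f^G$ is the least number such that
$$
\|\nabla_{G_i\cup G_j}f(x+h)-\nabla_{G_i\cup G_j}f(x)\|\le L_f^G\|h\|
$$
for all $i\ne j$, all $x$, and all $h$ supported on $G_i\cup G_j$. Requiring this only when $x,x+h\in X$ defines $L_f^X$.

**Standing notation and assumptions**

- $\lambda\ge0$, $s\in\{1,\dots,m\}$ and the nonzero vectors $d_i$ are known.
- $X=\operatorname{conv}B$, $w_i=\|d_i\|^2$, and $w(I)=\sum_{i\in I}w_i$.
- $f:\mathbb R^n\to\mathbb R$ is lower bounded and continuously differentiable.
- A *query* at any $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$. This is the only access to $f$.

## 2 Mathematical Preliminaries

### 2.1 Stationarity over Two-Point Blocks

For feasible $x,z$, let $\Delta(x,z)$ be the set of groups in which they differ, so that $\|z-x\|^2=w(\Delta(x,z))$. We call $z$ a *neighbor* of $x$ if $|\Delta(x,z)|\le2$. Put
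$$
\mathcal L_x(z)=\langle\nabla f(x),z-x\rangle+\lambda\big(\|g(z)\|_0-\|g(x)\|_0\big).
$$
Expanding the square in the proximal mapping shows that a feasible $x$ is $L$-stationary in the sense of [3, Definition 4.1] if and only if
$$
\mathcal L_x(z)+\tfrac L2\|z-x\|^2\ge0\quad\text{for every feasible }z. \tag{2.1}
$$
The condition becomes weaker as $L$ grows.

**Lemma 2.1** (exchange lemma)**.** *Let $x$ be feasible, $I\subseteq\{1,\dots,m\}$, $\varepsilon\ge0$ and $L_1,\dots,L_m\in\mathbb R$. Suppose that*
$$
\mathcal L_x(z)+\tfrac12\sum_{i\in\Delta(x,z)}L_iw_i\ge-\varepsilon
$$
*for all neighbors $z$ with $\Delta(x,z)\subseteq I$. Then the left-hand side is at least $-m\varepsilon$ for all feasible $z$ with $\Delta(x,z)\subseteq I$.*

*Proof.* Pair entering groups with leaving groups as far as possible. Applying one pair, or one unpaired change, to $x$ gives a feasible point, because unpaired entering groups exist only if $\|g(x)\|_0<s$. The left-hand side is additive over these at most $m$ changes. □

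**Lemma 2.2** (descent lemma on $X$)**.** *Suppose that $L_f^X\le1$. Then $\nabla f$ is $m$-Lipschitz on $X$, and for feasible $x,z$,*
$$
|F(z)-F(x)-\mathcal L_x(z)|\le\tfrac m2\|z-x\|^2 .
$$
*For neighbors, $m/2$ can be replaced by $1/2$.*

*Proof.* Move between two points of $X$ one group at a time. If their difference is $h$, each block of the gradient changes by at most $\sum_j\|h_{G_j}\|\le\sqrt m\|h\|$. This proves the first claim. The others follow by integration along the segment. □

In particular, every optimal solution of (P) is $1$-stationary when $L_f^X\le1$.

### 2.2 Concentration

We use Hoeffding's inequality [9]: the average of $N$ independent random variables in $[-b,b]$ deviates from its mean by $t$ or more with probability at most $2\exp(-Nt^2/(2b^2))$.

## 3 Amplifiers

In Sections 3 and 4, $\eta>0$ is sufficiently small and $1/\eta$ is an integer. The notation $O(\cdot)$ hides absolute constants, and $C$ denotes constants that depend only on $\eta$. We choose $\eta$ first, then a scale ratio $\Lambda\ge4$, and finally a large integer $N$.

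An amplifier is a potential that will be subtracted from a quadratic. When a small input term is switched on, it forces a much heavier output to agree with a hidden key.

**Definition 3.1** (amplifier)**.** Let $Y$ be $[-1,1]^{n_0}$ or $[-3/\eta,3/\eta]^{n_0}$, where $n_0/N$ depends only on $\eta,\Lambda$. An **amplifier of strength $\tau$ on $Y$** consists of weights $\omega\in\mathbb R^{n_0}_{++}$, a random *key* $p$ with finitely many values, smooth functions $\Gamma_p:\mathbb R^{n_0}\to\mathbb R$, and linear forms $\ell_p$ (input) and $u_p$ (output), with the following properties.

**(A1)** On $Y$,
$$
|\Gamma_p|\le C\Lambda^2,\quad|\partial_h\Gamma_p|\le C\Lambda\|h\|_\omega,\quad|\ell_p|\le C,\quad|\partial_h\ell_p|\le C\|h\|_\omega,
$$
$$
|\partial_hu_p|\le\|h\|_\omega/\Lambda,\qquad|\partial_iu_p|\le\omega_i/\Lambda^2 .
$$

**(A2)** On $Y$, $\partial_h^2\Gamma_p\le(1+O(\eta))\|h\|_\omega^2$ for all $h$, and $\partial_h^2\Gamma_p\ge-O(\eta)\|h\|_\omega^2$ for pair directions.

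**(A3)** If $y\in\{\pm1\}^{n_0}$, $\sigma\ge1$ and $u_p(y)\ne1$, then $y_i\,\partial_i(\Gamma_p+\sigma\ell_p)(y)\le-\tau\omega_i$ for some $i$.

**(A4)** Say that $y$ *misses* $p$ if $u_p(y)<1/4$ and $\Gamma_p$ vanishes near $y$. Every fixed $y\in[-3/\eta,3/\eta]^{n_0}$ misses $p$ with probability at least $1-e^{-cN}$, where $c=c(\eta,\Lambda)>0$.

### 3.1 The Chain Amplifier

In the first construction, agreement with the key travels along blocks of slowly increasing weight.

**Lemma 3.2** (chain amplifier)**.** *Let $\theta\in\{0,1\}$. For arbitrarily large $\Lambda$ and all large $N$, there is an amplifier of strength $(1+\theta)/4-5\eta$ on $[-3/\eta,3/\eta]^{n_0}$. It satisfies $|\partial_i\Gamma_p|\le2\omega_i$ and $|\partial_i\ell_p|\le\omega_i$, and $|\partial_h^2\Gamma_p|\le\eta\|h\|_\omega^2$ for pair directions. If $\theta=0$, then $\Gamma_p$ is convex.*

*Proof.* Put $r=1/\eta$, $\gamma=1+\eta^2$ and $\Lambda=\gamma^{M/2}$ for a large integer $M\ge r$. For $k=1,\dots,M$, block $k$ has $N$ coordinates of weight $\gamma^k/N$. The key is a uniformly random sign vector. Let $q_k$ be the average of $p_iy_i$ over block $k$, let $q_k=0$ for all other $k$, and put $\bar q_l=(q_{l-r+1}+\dots+q_l)/r$.

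Choose two smooth functions:

- $\varphi$ vanishes on $(-\infty,\eta]$, has $0\le\varphi',\varphi''\le1$, and satisfies $\varphi'(t)\ge t-2\eta$ for $t\le1$;
- $\psi$ is concave, vanishes on $[-\eta,\infty)$, and has $\psi'=1$ on $(-\infty,-2\eta]$.

Define
$$
\Gamma_p=\sum_{l=1}^{M+r-1}\gamma^{l-r}\varphi(\bar q_l)+\theta\sum_{k=1}^M\gamma^k\psi(q_k),\qquad\ell_p=\sum_{k=1}^r\gamma^kq_k,\qquad u_p=q_M .
$$
For $i$ in block $k$ we have $\partial_i\Gamma_p=\omega_ip_iA_k$, where
$$
A_k=\frac1r\sum_{l=k}^{k+r-1}\gamma^{l-r-k}\varphi'(\bar q_l)+\theta\psi'(q_k)\in[0,2].
$$
The total weight is at most $C\Lambda^2$, the weight of the first $r$ blocks is at most $C$, and $\Gamma_p(0)=0$. This gives (A1) and the bounds on partial derivatives.

By Jensen's inequality,
$$
\partial_h^2\Gamma_p\le\sum_l\gamma^{l-r}(\partial_h\bar q_l)^2\le\sum_k\gamma^k(\partial_hq_k)^2\le\|h\|_\omega^2 .
$$
For pair directions the last sum is at most $2\|h\|_\omega^2/N$, so $|\partial_h^2\Gamma_p|\le C\|h\|_\omega^2/N$. This proves (A2) and the claim on pair directions. Convexity for $\theta=0$ is clear.

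To prove (A3), note that a block with $q_k\ne1$ contains a coordinate with $y_i=-p_i$. If $\theta=1$ and some $q_k\le-2\eta$, then $A_k\ge1$ and we are done. We may therefore assume that all $q_k\ge-a$, where $a=1$ if $\theta=0$ and $a=2\eta$ if $\theta=1$.

Let $k$ be the first block with $q_k\neq1$. If $k\le r$, the term $\sigma\ell_p$ gives (A3). Otherwise, the $r$ windows containing $k$ contain $e=0,\dots,r-1$ earlier blocks, and their averages are at least $(1+a)e/r-a$. Since $\gamma^{-r}\ge1-\eta$, comparison of the resulting Riemann sum with its integral gives
$$
A_k\ge(1-\eta)\Big(\int_0^1\max\{(1+a)t-a,0\}\,dt-3\eta\Big)\ge\frac1{2(1+a)}-4\eta ,
$$
as required.

Finally, $y$ misses $p$ if all $|q_k|<\eta$. Hoeffding's inequality and a union bound give (A4). □

### 3.2 The Plateau Amplifier

If curvature is constrained only on the cube, the strength can approach $1$. We use a linear potential that is switched off on a tiny plateau, and switched on gradually over many scales. A correction term pays for the resulting curvature.

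**Lemma 3.3** (plateau amplifier)**.** *For every $\Lambda\ge4$ and all large $N$, there is an amplifier of strength $1-2\eta$ on $[-1,1]^{n_0}$.*

*Proof.* **Construction.** Take $\varepsilon\le\eta^2$ sufficiently small in terms of $\eta$ alone, and put
$$
r_1=\frac{\eta}{2\Lambda^2},\qquad r_0=r_1e^{-(1+\eta)/\varepsilon},\qquad v=\eta r_0^2,\qquad k(\nu)=\min\Big\{\frac1\nu,\frac3{r_0}\Big\}.
$$
We need three smooth functions on $[0,\infty)$.

First, fix a smooth step that rises from $0$ to $1$ on $[0,1+\eta]$ with slope in $[0,1]$. Let $\rho(r)$ be its value at $\varepsilon\log(r/r_0)$. Then $\rho=0$ on $[0,r_0]$, $\rho=1$ on $[r_1,\infty)$, and
$$
0\le r\rho'\le\varepsilon,\qquad|r^2\rho''+r\rho'|\le\eta\varepsilon. \tag{3.1}
$$
Second, let $\zeta$ be convex, with $\zeta=0$ on $[0,2v]$ and $\zeta'=1$ on $[3v,\infty)$.

Third, let $\kappa$ be convex, with $\kappa=0$ on $[0,v]$, $\kappa'(2v)=\eta$, and
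$$
\kappa''\ge(1+c_1\eta)\,\varepsilon k+4\varepsilon\zeta''\quad\text{on }[2v,2r_1]. \tag{3.2}
$$
Here $c_1$ is the absolute constant appearing in (3.6), which does not depend on $\kappa$. Since $\int_0^{2r_1}\varepsilon k=1+\eta+\varepsilon(1+\log6)$, we can arrange that $0\le\kappa'\le1+O(\eta)$ everywhere.

There are $N$ *seed* coordinates of weight $1/N$. There are also $N$ cells, each with $M=\lceil8/(\eta v)^2\rceil$ *main* coordinates of weight $\Lambda^2/N$. The key consists of a sign $p_i$ for every coordinate and one selected coordinate in every cell, all uniform and independent.

Put $z_i=p_iy_i$. Let $\ell_p$ be the average of $z_i$ over the seed, and let $\langle\cdot\rangle$ denote the average over the $N$ selected coordinates. Define the four *features*
$$
U=\Big\langle\frac{3z-z^3}2\Big\rangle,\quad V=\Big\langle\frac{1-z^2}2\Big\rangle,\quad T=\Big\langle\frac{z-z^3}2\Big\rangle,\quad Q=2r_1\ell_p,
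$$
and set $u_p=H=U-T=\langle z\rangle$. Next put
$$
\nu=\sqrt{V^2+\eta^2T^2+Q^2},\qquad S=\sqrt{\eta^{-2}U^2+\eta^2\zeta(\nu)^2},\qquad r=\zeta(\nu)+S,
$$
$$
\Theta(U,V,T,Q)=\rho(r)(U-T)-\kappa(\nu).
$$
The function $\Theta$ is smooth on $\mathbb R^4$, because $\zeta,\kappa,\rho$ vanish near zero. It does not depend on $N$. Finally, fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and define
$$
\Gamma_p=\Lambda^2\chi(\eta^2Z)\,\Theta,\qquad Z=\frac1N\sum_{i\text{ main}}(1-y_i^2)^2 .
$$

**First derivatives of $\Theta$.** Let $y$ be in the cube. Then $|T|\le V\le\nu$. When $r\in[r_0,r_1]$, we also have
$$
\nu\le\zeta+3v\le(1+\eta)r,\qquad|U|\le\eta r,\qquad|\rho'H|\le2\varepsilon. \tag{3.3}
$$
Viewing $S$ as a function of $(U,\zeta)$, we have $|S_U|\le1/\eta$ and $0\le S_\zeta\le\eta$. Put
$$
\theta=(1+S_\zeta)\zeta'\in[0,1+\eta],\qquad E=\rho'H\theta-\kappa'=-\kappa'+O(\varepsilon).
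$$
Then
$$
\Theta_U=\rho+\rho'HS_U,\quad\Theta_V=E\frac V\nu,\quad\Theta_T=-\rho+E\frac{\eta^2T}\nu,\quad\Theta_Q=E\frac Q\nu ,
$$
where terms containing $\rho'$ vanish for $r\le r_0$, and terms containing $E$ vanish for $\nu\le v$. All four derivatives are at most $2$ in absolute value. Moreover,
$$
\Theta_U+\Theta_T=O(\eta),\qquad-O(\eta)\le-\Theta_V\le1+O(\eta). \tag{3.4}
$$

**Second derivatives of $\Theta$.** Fix $h$. Dots denote derivatives along the straight line in $\mathbb R^4$ with velocity $(\partial_hU,\partial_hV,\partial_hT,\partial_hQ)$. By the chain rule,
$$
\partial_h^2\Theta=\ddot\Theta+\big\langle h^2\big(-\Theta_V-3z(\Theta_U+\Theta_T)\big)\big\rangle. \tag{3.5}
$$
We claim that $\ddot\Theta\le\eta\langle h^2\rangle$. Cauchy–Schwarz gives $\dot T^2\le\langle h^2\rangle$ and $\dot U^2\le5V\langle h^2\rangle$. Also
$$
\ddot\Theta=H\rho''\dot r^2+2\rho'\dot r(\dot U-\dot T)+H\rho'\ddot r-(\kappa\circ\nu)^{\cdot\cdot},
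$$
and $\kappa\circ\nu$ is convex. The claim is therefore clear unless $r\in[r_0,r_1]$, which we now assume.

If $\nu\le2v$, then $\dot r=\pm\dot U/\eta$ and $\ddot r=0$. As $\sqrt v\le r_0$,
$$
\ddot\Theta\le C\varepsilon\,(\dot U^2+|\dot U\dot T|)/r_0\le C\varepsilon\langle h^2\rangle .
$$

Suppose that $\nu>2v$. Put $a=\dot\nu$, and let $b$ be the length of the component of $(\dot V,\eta\dot T,\dot Q)$ orthogonal to $(V,\eta T,Q)$. Then
$$
\ddot\nu=b^2/\nu,\qquad|\dot T-aT/\nu|\le b/\eta,\qquad\dot r=\theta a+S_U\dot U .
$$
The Hessian of $S$, evaluated at $(\dot U,\dot\zeta)$, lies between $0$ and $(\eta^{-2}\dot U^2+\eta^2\dot\zeta^2)/S$. Since $S\ge\eta r/2$,
$$
0\le\ddot r\le(2\eta a^2+C\dot U^2)/r+2\zeta''a^2+2b^2/\nu .
$$
By (3.1) and (3.3), $H\rho''=T\rho'/r+O(\eta\varepsilon/r)$. Substitute the expressions for $\dot r$ and $\dot T$, and apply Young's inequality to the mixed terms. This gives
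$$
H\rho''\dot r^2+2\rho'\dot r(\dot U-\dot T)\le-\rho'\frac T\nu\,\theta\Big(2-\frac{\theta\nu}r\Big)a^2+\frac\varepsilon r\big(O(\eta)a^2+C\dot U^2+Cb^2\big).
$$
With $\xi=\theta\nu/r\in[0,2]$, the first coefficient of $a^2$ has absolute value at most
$$
\frac{\varepsilon\theta(2-\xi)}r=\frac{\varepsilon\xi(2-\xi)}\nu\le\varepsilon k(\nu).
$$
Furthermore, $1/r\le2k(\nu)\le2/\nu$ and $\dot U^2/r\le10\langle h^2\rangle$. Collecting terms yields, for an absolute constant $c_1$,
$$
\ddot\Theta\le\big[(1+c_1\eta)\varepsilon k+4\varepsilon\zeta''-\kappa''\big]a^2+(C\varepsilon-\kappa')\frac{b^2}\nu+C\varepsilon\langle h^2\rangle. \tag{3.6}
$$
Here $2v<\nu\le2r_1$, so (3.2) applies and $\kappa'\ge\eta$. The claim follows once $C\varepsilon\le\eta$.

**Properties (A1) and (A2).** We have $\Lambda^2\langle h^2\rangle\le\|h\|_\omega^2$, so (3.4), (3.5) and the claim give the upper bound in (A2) for $\Lambda^2\Theta$. In a pair direction the feature velocities are $O(\|h\|_\omega/\sqrt N)$. Hence $\Lambda^2|\ddot\Theta|\le\eta\|h\|_\omega^2$ for large $N$, and the lower bound in (A2) also holds for $\Lambda^2\Theta$.

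It remains to include the cutoff. On the cube, $\Theta=O(1)$ and $\partial_h\Theta=O(\|h\|_\omega/\Lambda)$, while
$$
|\partial_hZ|\le4\sqrt Z\,\|h\|_\omega/\Lambda,\qquad|\partial_h^2Z|\le8\|h\|_\omega^2/\Lambda^2 .
$$
Thus the first and second derivatives of $\chi(\eta^2Z)$ are $O(\eta\|h\|_\omega/\Lambda)$ and $O(\eta^2\|h\|_\omega^2/\Lambda^2)$. Consequently
$$
\partial_h^2\Gamma_p=\Lambda^2\chi\,\partial_h^2\Theta+O(\eta)\|h\|_\omega^2 ,
$$
which proves (A2). The same estimates give the bounds on $\Gamma_p$ in (A1). Those on $\ell_p$ and $u_p$ are immediate.

**Property (A3).** At a vertex, $V=T=Z=0$. For a seed coordinate, $|\partial_i\Gamma_p|\le4\Lambda^2r_1/N=2\eta\omega_i$. A seed coordinate with $y_i=-p_i$ therefore satisfies (A3).

If there is no such coordinate, then $\nu=Q=2r_1$ and $r\ge2r_1-3v>r_1$. Hence $\Theta_U=1$, $\Theta_T=-1$ and $\Theta_V=0$. It follows that $\partial_i\Gamma_p=\omega_ip_i$ at every selected coordinate. Since $u_p\ne1$, one of these coordinates has $y_i=-p_i$.

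**Property (A4).** Fix $y\in[-3/\eta,3/\eta]^{n_0}$. Each feature is an average of $N$ independent bounded variables, and $U,T,Q$ have mean zero. With probability at least $1-e^{-cN}$, all four are within $v/4$ of their means. Assume this. Then $u_p<1/4$.

If $\eta^2Z>2$, the cutoff vanishes near $y$. Otherwise, Cauchy–Schwarz gives $|\mathbb EV|\le\frac12\sqrt{Z/M}\le v/4$. Then $\nu<v$ and $r=|U|/\eta<r_0$, so $\Theta$ vanishes near $y$. □

## 4 Lower Bounds

We combine amplifiers into a counter with $K$ levels. To complete one level, an algorithm must complete the level below twice, with independent keys.

### 4.1 The Counter

Fix an amplifier. Level $j\in\{1,\dots,K\}$ consists of two copies of its coordinates, with weights $\hat\omega=\Lambda^j\omega$. The *nodes* of level $j$ are the binary words $e$ of length $K-j$. Each node has two keys, $a(e)$ and $b(e)$, whose functions act on the first and second copy of that level, respectively. All keys are independent.

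Fix smooth nondecreasing functions $\alpha,\beta:\mathbb R\to[0,1]$ that rise from $0$ to $1$ on $[1/4,1/2]$ and $[1/2,1]$, respectively. For a node $e$ of level $j$, define
$$
\begin{aligned}
\sigma_{a(e)}&=1,&\sigma_{b(e)}&=\alpha(u_{a(e)})&&\text{if }j=1,\\
\sigma_{a(e)}&=\alpha(u_{b(e0)})+\alpha(u_{a(e)}),&\sigma_{b(e)}&=\alpha(u_{b(e1)})&&\text{if }j>1 .
\end{aligned}
$$
The output of $a(e)$ selects a child of $e$, through the functions
$$
\pi_\emptyset=1,\qquad\pi_{e0}=\pi_e\,\big(1-\beta(u_{a(e)})\big),\qquad\pi_{e1}=\pi_e\,\beta(u_{a(e)}).
$$
These are nonnegative and sum to $1$ on each level. Writing $j(e)$ for the level of $e$, put
$$
\Phi_e=\Lambda^{j(e)}\sum_{p\in\{a(e),b(e)\}}(\Gamma_p+\sigma_p\ell_p),\qquad\Psi=\sum_e\pi_e\Phi_e .
$$
The next lemma shows that the derivatives of the switches $\sigma_p$ and $\pi_e$ are negligible, uniformly in the number of levels.

**Lemma 4.1** (decoupling)**.** *If $\Lambda$ is large enough in terms of $\eta$, the following hold on $Y^{2K}$.*

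*(a) For every $h$,*
$$
\Big|\partial_h^2\Psi-\sum_e\pi_e\Lambda^{j(e)}\big(\partial_h^2\Gamma_{a(e)}+\partial_h^2\Gamma_{b(e)}\big)\Big|\le\eta\|h\|_{\hat\omega}^2 .
$$
*(b) Let $i$ be a coordinate of level $j$, and let $p(e)$ be the key of $e$ acting on its copy. Then*
$$
\Big|\partial_i\Psi-\Lambda^j\sum_{j(e)=j}\pi_e\big(\partial_i\Gamma_{p(e)}+\sigma_{p(e)}\partial_i\ell_{p(e)}\big)\Big|\le\eta\hat\omega_i .
$$

*Proof.* Let $h_j$ be the $\hat\omega$-norm of the part of $h$ in level $j$, with $h_0=0$. Put
$$
s_j=h_j+h_{j-1},\qquad t_j=\sum_{k>j}\Lambda^{-(k-j)/2}h_k .
$$
Then $\sum s_j^2\le4\|h\|_{\hat\omega}^2$ and $\sum t_j^2\le4\|h\|_{\hat\omega}^2/\Lambda$.

By (A1), an output of level $k$ satisfies $|\partial_hu_p|\le\Lambda^{-1-k/2}h_k$. For a node $e$ of level $j$ and either of its keys $p$, it follows that
$$
|\partial_h\sigma_p|\le C\Lambda^{-(j+1)/2}s_j,\qquad|\partial_h^2\sigma_p|\le C\Lambda^{-j-1}s_j^2 .
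$$
Using (A1) again, we obtain
$$
|\Phi_e|\le C\Lambda^{j+2},\qquad|\partial_h\Phi_e|\le C\Lambda^{1+j/2}s_j,\qquad|\partial_h^2(\Lambda^j\sigma_p\ell_p)|\le C\Lambda^{-1/2}s_j^2 .
$$
The function $\pi_e$ is a product with one factor for each level $k>j$. Apply the product rule and sum over the letters of $e$, from last to first. The two choices for each undifferentiated factor sum to $1$, so
$$
\sum_{j(e)=j}|\partial_h\pi_e|\le C\Lambda^{-1-j/2}t_j,\qquad\sum_{j(e)=j}|\partial_h^2\pi_e|\le C\Lambda^{-2-j}t_j^2 .
$$
The error in (a) is therefore at most
$$
C\sum_j\big(t_j^2+t_js_j+\Lambda^{-1/2}s_j^2\big)\le C\Lambda^{-1/2}\|h\|_{\hat\omega}^2 .
$$

In (b), the omitted terms differentiate either some $\sigma_p$ of level $j$ or $j+1$, or some $\pi_e$ of a level below $j$. By the same summation and the bound $|\partial_iu_p|\le\omega_i/\Lambda^2$, they total at most
$$
C\frac{\omega_i}{\Lambda^2}\Big(\Lambda^{j+1}+\sum_{k<j}\Lambda^{k+2}\Big)\le\frac{C\hat\omega_i}\Lambda .\qquad\square
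$$

From now on, $\Lambda$ is fixed so that Lemma 4.1 holds.

**Lemma 4.2** (completion)**.** *Let $y$ be a sign vector with $y_i\partial_i\Psi(y)>-(\tau-\eta)\hat\omega_i$ for all $i$. Then $u_{b(\emptyset)}(y)=1$.*

*Proof.* If $\pi_e=1$, then all other nodes of its level have $\pi=0$. By Lemma 4.1(b) and (A3), each key $p$ of $e$ then satisfies
$$
\sigma_p\ge1\ \Longrightarrow\ u_p=1. \tag{4.1}
$$
We prove by induction on the level that $\pi_e=1$ implies $u_{b(e)}=1$. At level $1$, apply (4.1) twice.

At a higher level, we first show that $\sigma_{a(e)}\ge1$. This is clear if $u_{a(e)}\ge1/2$. Otherwise $\pi_{e0}=1$, so $u_{b(e0)}=1$ by induction, and again $\sigma_{a(e)}\ge1$. Thus $u_{a(e)}=1$ and $\pi_{e1}=1$. Induction gives $u_{b(e1)}=1$, and (4.1) gives $u_{b(e)}=1$. □

Order the $J=2^{K+1}-2$ keys recursively. For a node $e$, list the keys of the subtree of $e0$, then $a(e)$, then the keys of the subtree of $e1$, then $b(e)$. At level $1$ the subtrees are empty. Call the resulting list $p_1,\dots,p_J$, so that $p_J=b(\emptyset)$. Let $\Psi_k$ be obtained from $\Psi$ by replacing $\Gamma_p,\ell_p,u_p$ with zero for all keys after $p_k$.

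**Lemma 4.3** (one key per query)**.** *If $y$ misses $p_k,\dots,p_J$, each on its own copy, then $\Psi=\Psi_k$ near $y$.*

*Proof.* For each missed key, $\Gamma_p$, $\alpha(u_p)$ and $\beta(u_p)$ vanish near $y$. It remains to show that $\pi_e\sigma_p$ vanishes near $y$ whenever $p$ is a key of $e$ that comes after $p_k$. Both $p$ and its predecessor are missed.

If $p=b(e)$, or if $j(e)>1$, then $\sigma_p$ is a sum of $\alpha$-terms involving only these two keys, so it vanishes. In the remaining case, $p=a(e)$ and $e=e'10\cdots0$, possibly with no trailing zeros. The predecessor is then $a(e')$, and $\pi_e$ contains the factor $\beta(u_{a(e')})$. □

### 4.2 The Query Bound

**Theorem 4.4** (lower bounds)**.** *Fix $L\ge1$ and one of the following settings:*

*(a) $L<2$, $f$ is convex on $X$, and $L_f^X\le1$;*

*(b) $L<3/2$, $f$ is convex, and $L_f^G\le1$;*

*(c) $L<5/4$, $f$ is convex, and $L_f\le1$;*

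*(d) $L$ is arbitrary, and $L_f^G\le1$.*

*There is $c=c(L)>0$ such that the following holds for all large $m$. There are scalars $d_1,\dots,d_m>0$ and a random function $f$ in the given setting, smooth and lower bounded with a Lipschitz gradient, such that any randomized algorithm making at most $2^{c\sqrt m}$ queries finds an $L$-stationary point of (P), with $\lambda=0$ and $s=m$, with probability at most $2^{-c\sqrt m}$.*

*Proof.* Use the plateau amplifier in (a), the chain amplifier with $\theta=1$ in (b), and the chain amplifier with $\theta=0$ in (c) and (d). Put $t=1$ in (a)–(c), and $t=4L$ in (d).

Let $d_i=2\sqrt{\hat\omega_i}$ and $x_i=\sqrt{\hat\omega_i}\,(1+y_i)$. Then $B$ corresponds to the sign vectors, $X$ to the cube, and Euclidean distance to $\hat\omega$-distance. Choose a smooth $\phi:\mathbb R\to[-3/\eta,3/\eta]$ that is the identity on $[-1,1]$ and satisfies $0\le\phi'\le1$ and $|\phi''|\le\eta$. Applying $\phi$ coordinatewise, define
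$$
f_0(x)=\frac{1+c_0\eta}2\|y\|_{\hat\omega}^2-t\,\Psi(\phi(y)),
$$
where $c_0$ is a sufficiently large absolute constant. This function is smooth and lower bounded, and its Hessian is bounded.

**Curvature.** In (a), $\phi$ is the identity on the cube. Lemma 4.1(a) and (A2) show that $f_0$ is convex on $X$, with $\partial_h^2f_0\le(1+O(\eta))\|h\|_{\hat\omega}^2$ there for pair directions. Thus $L_{f_0}^X\le1+O(\eta)$.

In the other cases, Lemmas 3.2 and 4.1(b) give $|\partial_i\Psi|\le5\hat\omega_i$. Hence $\partial_h^2(\Psi\circ\phi)$ differs by at most $5\eta\|h\|_{\hat\omega}^2$ from the second derivative of $\Psi$ in the direction $(\phi'(y_i)h_i)_i$. This direction is no longer than $h$, and it is a pair direction if $h$ is.

Lemmas 3.2 and 4.1(a) now show that $f_0$ is convex on the entire space in (b) and (c). They also give $L_{f_0}\le1+O(\eta)$ in (c), and $L_{f_0}^G\le1+O(t\eta)$ in (b) and (d). In every case, $f=f_0/\bar L$ belongs to the required class for a number $\bar L=1+O(t\eta)$ that is independent of the keys.

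**Stationary points.** As $\eta\to0$, the number $1+t(\tau-\eta)$ tends to $2$, $3/2$, $5/4$ and $1+L$ in the four cases. Fix $\eta$ so that
$$
L\bar L<1+t(\tau-\eta).
$$
If $x$ is $L$-stationary, applying (2.1) to the flip of coordinate $i$ gives
$$
(1+c_0\eta)\hat\omega_i-t\,y_i\partial_i\Psi(y)\le L\bar L\,\hat\omega_i .
$$
Lemma 4.2 therefore applies, and every $L$-stationary point satisfies $u_{p_J}=1$.

**Queries.** Condition on the random choices of an algorithm that makes $J-1$ queries, and regard its output as a $J$th point. Consider the auxiliary run in which query $k$ is answered with $\Psi_k$ in place of $\Psi$. Its $k$th point $y^k$ depends only on $p_1,\dots,p_{k-1}$.

By (A4) and a union bound, with probability at least $1-J^2e^{-c'N}$, every $\phi(y^k)$ misses all of $p_k,\dots,p_J$. Here $c'>0$ depends only on $L$. On this event, Lemma 4.3 and induction show that the true run coincides with the auxiliary run. Its output is then not $L$-stationary.

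Take $N$ to be a sufficiently large multiple of $K$, so that $J^2e^{-c'N}\le2^{-K}$. The number of groups is $2Kn_0$, which is $K^2$ times a constant depending only on $L$. For other values of $m$, add coordinates that appear only in the quadratic term. □

**Corollary 4.5** (the methods of [3])**.** *Fix $L\ge1$. Over instances with $L_f^G\le1$, PGCD with parameter $L$ and FGCD need $2^{\Omega(\sqrt m)}$ iterations in the worst case. If $L<3/2$, this holds for convex $f$. If $1<L<5/4$, the proximal gradient method needs $2^{\Omega(\sqrt m)}$ iterations to reach an $L$-stationary point on some convex instances with $L_f\le1$.*

*Proof.* The outputs of PGCD and FGCD are $L$-stationary for $L\ge L_f^G$, by [3, Theorems 4.14 and 4.16]. Each iteration of the three methods uses $O(m^2)$ queries. Apply Theorem 4.4. □

## 5 Methods

### 5.1 Group Coordinate Descent by Weight Classes

Throughout this section $L_f^X\le1$. The method treats the groups from heavy to light. Before moving on, it makes sure that the lighter groups cannot trigger substantial changes in the current class. In the *convex mode* this follows from convexity. In the *general mode* it is enforced by enumeration over a class with few members.

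Put $\kappa=1$ in the convex mode and $\kappa=0$ in the general mode. For $\delta\in(0,1/2]$, define
$$
R=80m^4/\delta^3,\qquad\varepsilon_j=R^{-j-1},\qquad W_j=\{i:\varepsilon_j<w_i\le\varepsilon_{j-1}\}\quad(j\in\mathbb Z),
$$
and $W_{\ge j}=\bigcup_{k\ge j}W_k$. Let $t=0$ in the convex mode and $t=\lceil\sqrt{m\log_2R}\,\rceil$ in the general mode. Call $j$ *small* if $|W_j|\le t$.

The *checkpoints* are the indices $j$ with $W_{j-1}\cup W_j\cup W_{j+1}\neq\emptyset$; in the general mode we keep only the small ones. There are at most $3m$ checkpoints. The first and last have empty classes, and all nonempty classes lie between them.

For small $b$, define $\operatorname{Refit}_b(x)$ as follows. Enumerate the feasible points $x'$ that agree with $x$ outside $W_{\ge b}$ and vanish on $W_{\ge b+1}$. For each, minimize $\mathcal L_{x'}$ over the feasible points that differ from $x'$ only on $W_{\ge b+1}$; this is done by sorting. Return the minimizer with the least value of $F$. The procedure uses at most $2^{t+1}$ queries.

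---

**Algorithm 1: group coordinate descent by weight classes**

**Input:** the mode and $\delta\in(0,1/2]$.

1. initialize: $x\leftarrow\operatorname{Refit}_{b_0}(0)$, where $b_0$ is the first checkpoint;
2. for consecutive checkpoints $a<b$, in increasing order, run the following *stage*:
   - (a) if $b$ is small and $F(\operatorname{Refit}_b(x))<F(x)-\varepsilon_b$, set $x\leftarrow\operatorname{Refit}_b(x)$ and go to (a);
   - (b) if a neighbor $z$ with $\Delta(x,z)\subseteq W_{\ge a}$ satisfies
   $$\mathcal L_x(z)+\tfrac12\|z-x\|^2+\tfrac{\kappa+\delta}2\,w(\Delta(x,z)\cap W_a)<-\varepsilon_b,$$
   set $x\leftarrow z$ and go to (a);
3. **return** $x$.

---

### 5.2 Analysis

In the convex mode we assume that $f$ is convex on $X$. By Lemma 2.2 every update decreases $F$, so each stage terminates. Let $x^b$ be the point held at the end of the stage that finishes at $b$, with $x^{b_0}$ the initial point.

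**Lemma 5.1** (refitting)**.** *For small $b$ and every feasible $z$ with $\Delta(x,z)\subseteq W_{\ge b}$,*
$$
F(\operatorname{Refit}_b(x))\le F(z)+m^2\varepsilon_b .
$$

*Proof.* Obtain $x'$ from $z$ by setting the groups in $W_{\ge b+1}$ to zero, and let $x''$ be the corresponding minimizer. Then $\mathcal L_{x'}(x'')\le\mathcal L_{x'}(z)$. Both $x''$ and $z$ are within squared distance $m\varepsilon_b$ of $x'$. Apply Lemma 2.2 twice. □

**Lemma 5.2** (stage bounds)**.** *The stage $(a,b)$ makes at most $2m^2R^{b-a}$ updates, and*
$$
w(\Delta(x^a,x^b)\cap W_a)\le4m^2\varepsilon_a/\delta .
$$

*Proof.* We first show that every feasible $z$ with $\Delta(x^a,z)\subseteq W_{\ge a}$ satisfies
$$
F(z)\ge F(x^a)-\tfrac\kappa2\,w(\Delta(x^a,z)\cap W_a)-2m^2\varepsilon_a. \tag{5.1}
$$
For small $a$, this follows from Lemma 5.1 and either the initialization or the stopping rule in step 2(a). Otherwise we are in the convex mode. Convexity, the stopping rule in step 2(b) and Lemma 2.1 give
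$$
F(z)-F(x^a)\ge\mathcal L_{x^a}(z)\ge-\tfrac12\|z-x^a\|^2-m\varepsilon_a .
$$
Since $w(W_{\ge a+1})\le m\varepsilon_a$, (5.1) follows.

Suppose that the stage makes $k$ updates, and put $A=w(\Delta(x^a,x^b)\cap W_a)$. Groups in $W_a$ change only in step 2(b). Summing the decreases given by Lemma 2.2, and using (5.1), we get
$$
k\varepsilon_b+\tfrac{\kappa+\delta}2A\le F(x^a)-F(x^b)\le\tfrac\kappa2A+2m^2\varepsilon_a .
$$
Both claims follow. □

**Theorem 5.3** (upper bounds)**.** *Suppose that $L_f^X\le1$, and let $\delta\in(0,1/2]$.*

*(a) If $f$ is convex on $X$, the convex mode returns a $(2+2\delta)$-stationary point of (P) after $O(m^7/\delta^3)$ queries.*

*(b) The general mode returns a $(1+2\delta)$-stationary point of (P) after*
$$
O\Big(m^7\delta^{-3}\,4^{\sqrt{m\log_2(80m^4/\delta^3)}}\Big)
$$
*queries.*

*Proof.* Put $L=1+\kappa+2\delta$, and let $x^*$ be the output. By Lemma 2.1, it suffices to verify (2.1) for each neighbor $z=x^*+h$ with $h\ne0$.

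Let $j$ be the least index for which $W_j$ meets $\Delta(x^*,z)$. Choose consecutive checkpoints $a\le j<b$, and put $x=x^b$. Later stages change only groups in $W_{\ge b}$, and only the next stage can change those in $W_b$. Lemma 5.2 thus gives
$$
\|x^*-x\|^2\le\xi\equiv5m^2\varepsilon_b/\delta .
$$
We have $\Delta(x,z)\subseteq\Delta(x,x^*)\cup\Delta(x^*,z)\subseteq W_{\ge a}$, and so $\|z-x\|^2\le\|h\|^2+\xi$. The stopping rule and Lemma 2.1 yield
$$
\mathcal L_x(z)\ge-\tfrac{L-\delta}2\big(\|h\|^2+\xi\big)-m\varepsilon_b .
$$
Since $F(x^*)\le F(x)$, Lemma 2.2 gives $\mathcal L_x(x^*)\le m\xi/2$. It also gives $\|\nabla f(x^*)-\nabla f(x)\|\le m\sqrt\xi$. Insert these bounds in the identity
$$
\mathcal L_{x^*}(z)=\mathcal L_x(z)-\mathcal L_x(x^*)+\langle\nabla f(x^*)-\nabla f(x),h\rangle
$$
to obtain
$$
\mathcal L_{x^*}(z)+\tfrac L2\|h\|^2\ge\tfrac\delta2\|h\|^2-m\sqrt\xi\,\|h\|-2m\xi .
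$$
The right-hand side is nonnegative, because $\|h\|^2>\varepsilon_j\ge R\varepsilon_b=16m^2\xi/\delta^2$. This proves stationarity.

It remains to count queries. If $W_a,\dots,W_b$ are all empty, then after the first pass through step 2(a), Lemma 5.1 leaves at most $(m^2+1)\varepsilon_b$ to be gained in the stage. Such a stage makes $O(m^2)$ updates.

For any other stage, the definition of the checkpoints gives $b=a+1$ in the convex mode. In the general mode it shows that no index strictly between $a$ and $b$ is small, so $b-a\le1+m/t$. There are fewer than $3m$ stages, and each pass costs $O(2^t)$ queries. Lemma 5.2 therefore bounds the total by $O(m^3R)$ in the convex mode, and by $O(m^3R^{1+m/t}2^t)$ in the general mode. □

**Remark 5.4.** The general mode remains correct with $t=0$. In that case $b-a\le3+\log_R(w_{\max}/w_{\min})$ for every stage, so the number of queries is at most $\operatorname{poly}(m,1/\delta)\,w_{\max}/w_{\min}$. For fixed $L>1$, a lower bound of $2^{\Omega(\sqrt m)}$ therefore requires weights spanning a ratio of $2^{\Omega(\sqrt m)}$, as those in Theorem 4.4 do.
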